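\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\Err}{\operatorname{Err}}

\title{Post-processing under system constraints: zero excess risk and minimax dependence on the base estimators}
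\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the post-processing of black-box estimators into a randomized multi-class classifier subject to expectation constraints. In the guarantee of Chzhen, Hebiri and Taturyan (2025), the excess risk and the constraint violation each contain a sampling term and a term linear in the estimation errors. We improve both kinds of terms. Our first algorithm uses $T$ unlabeled points. With probability $1-\delta$ it has no excess risk at all on the plug-in problem, and its violation is of the optimal order $\sigma\sqrt{\log(1/\delta)/T}$, where $\sigma^2$ is a second moment of the costs. It needs neither Slater's condition nor a bound on the loss. Our second algorithm uses labeled points. When the Slater margin exceeds twice the constraint estimation error by a sampling term, its output is exactly feasible, and the factor two is sharp. Under a margin condition, the estimation errors enter its risk with an exponent larger than one. Matching lower bounds give the minimax rates with and without labels.
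\end{abstract}

\section{Introduction}

Fairness requirements, abstention budgets and limits on churn all ask that the expected costs of a classifier stay below prescribed levels. \citet{cht} treat these requirements together. They start from arbitrary estimators of the loss and of the costs, and use $T$ unlabeled points to find an approximately stationary point of a smoothed dual problem. Under Slater's condition, the resulting violation is bounded by the estimation error of the costs plus $\tilde O(T^{-1/2})$. The excess risk is bounded by the same quantities multiplied by the norm of the dual variable, plus twice the estimation error of the loss.

This leaves two questions. Must the post-processing sample be paid for in the risk as well as in the constraints? And must the estimation errors, which dominate in nonparametric problems, enter linearly? We answer both in the negative. Instead of looking for one stationary point, we average the plug-in rules visited by a dual ascent whose scale is learned from the data. This does not require the ascent direction to be a gradient. The dual variable can therefore be driven by the true costs while predictions are made with the estimated ones.

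\paragraph{Contributions}
All upper bounds hold for any number of classes and constraints.
\begin{itemize}
\item With the same data as \citet{cht}, Theorem~\ref{thm:unl} removes every term that depends on $T$ from the risk bound. It also removes the logarithms of $T$ and the dual norm from the violation bound, and it needs no constraint qualification.
\item With labeled data, Theorem~\ref{thm:lab} gives zero violation and replaces the estimation errors in the risk by a local modulus. For $\beta$-smooth conditional probabilities in dimension $d$ and margin exponent $\alpha$, the excess risk bound improves from $n^{-\beta/(2\beta+d)}$ to $n^{-1/2}+n^{-\beta(1+\alpha)/(2\beta+d)}$.
\item Theorem~\ref{thm:minimax} shows that the two algorithms are minimax optimal for their respective data, up to constant factors.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:setup} describes the problem and recalls the known guarantee. Section~\ref{sec:method} proves the two lemmas behind our upper bounds. Section~\ref{sec:algo} gives the algorithms, their guarantees and a comparison with earlier work. Lower bounds are stated in Section~\ref{sec:lower} and proved in the appendix.

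\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. Positive parts of vectors and inequalities between vectors are coordinate-wise. Let $\bbB=\{u\in\bbR_+^M:\|u\|\le1\}$. Then $\max_{u\in\bbB}\langle u,w\rangle=\|w_+\|$, and the projection of $w$ on $\bbB$ is $w_+/\max\{1,\|w_+\|\}$. We set $u/\|u\|=0$ when $u=0$. The symbols $\Prob,\E$ and the norms $\|\cdot\|_{L^p}$ refer to a new observation, while $\mathbf P,\mathbf E$ refer to the sample.

\section{Problem setup}
\label{sec:setup}

Let $X\in\cX$ be a feature vector and let $\cA$ be a finite set of at least two predictions. A loss $\ell:\cX\times\cA\to\bbR$ and a cost vector $c:\cX\times\cA\to\bbR^M$ are fixed but possibly unknown. A classifier is a Markov kernel $\pi$ from $\cX$ to $\cA$, and deterministic rules are a special case. The risk, cost and violation of $\pi$ are
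\[
\cR(\pi)=\E\sum_{a}\pi(a\mid X)\ell(X,a),\qquad \cC(\pi)=\E\sum_a\pi(a\mid X)c(X,a),\qquad \cV(\pi)=\|\cC(\pi)_+\|.
\]
We study the problem
\begin{equation}\label{eq:lp}
\cR^\star=\min\{\cR(\pi):\cC(\pi)\le0\},
\end{equation}
which is assumed feasible, and we write $\cE(\pi)=\cR(\pi)-\cR^\star$.

We are given estimators $\hat\ell,\hat c$. They are independent of the post-processing sample and are treated as fixed. The four functions $\ell,c,\hat\ell,\hat c$ are assumed integrable. Replacing $(\ell,c)$ by $(\hat\ell,\hat c)$ defines the \emph{plug-in problem}, whose functionals carry a hat. The estimation errors are
\[
e_L(x)=\max_a|\ell(x,a)-\hat\ell(x,a)|,\qquad e_C(x)=\max_a\|c(x,a)-\hat c(x,a)\|,
\]
with means $\Delta_L=\E e_L$ and $\Delta_C=\E e_C$. Thus $|\cR-\hat\cR|\le\Delta_L$ and $|\cV-\hat\cV|\le\Delta_C$ for all classifiers.

\paragraph{The known guarantee.}
Suppose that both \eqref{eq:lp} and the plug-in problem satisfy Slater's condition. Let $\tilde\lambda$ solve the smoothed plug-in dual and let $\sigma^2=\E\max_a\|\hat c(X,a)\|^2$. The main result of \citet[Section~4.1]{cht} states that their classifier $\hat\pi$, with dual variable $\hat\lambda_T$ and step parameter $a_T$, satisfies
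\begin{equation}\label{eq:known}
\begin{aligned}
\mathbf E\cV(\hat\pi)&\le\|e_C\|_{L^2}+\psi_T,\qquad\text{where}\quad \psi_T=\tilde O\Big(\frac{\sigma}{\sqrt T}+\frac{\sigma^2\|\tilde\lambda\|}{T}\Big),\\
\mathbf E\cE(\hat\pi)&\le2\Delta_L+\|e_C\|_{L^2}\mathbf E\|\hat\lambda_T\|+\psi_T\sqrt{\mathbf E(\|\hat\lambda_T\|+a_T\sigma)^2}+\tilde O\Big(\frac{\log|\cA|}{T}\Big).
\end{aligned}
\end{equation}

\subsection{Examples of problems}

Our results for labeled data use the labels only through the following assumption.

\begin{assumption}[Unbiased costs]\label{ass:lab}
An observation $Z$ contains $X$, and a known function $\tilde c$ satisfies $\E[\tilde c(Z,a)\mid X]=c(X,a)$ for all $a$ and $\E\max_a\|\tilde c(Z,a)\|^2\le\sigma^2$.
\end{assumption}

\paragraph{Rejection and churn.}
For a constraint on the rejection rate or on churn, the cost is known. We take $Z=X$ and $\tilde c=c$, so no label is needed. To keep the probability of a wrong, non-rejected prediction below $\epsilon$, take $Z=(X,Y)$ and $\tilde c(Z,a)=\ind{a\notin\{Y,\text{reject}\}}-\epsilon$.

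\paragraph{Group fairness.}
Demographic parity asks that the prediction $\hat Y$ satisfy $|\Prob(\hat Y=y\mid S=s)-\Prob(\hat Y=y)|\le\epsilon_s$. Multiply this by $\Prob(S=s)$ and let $Z=(X,S,S')$, where $S'$ is the attribute of a second, independent individual. Then
\[
\tilde c^{\,\pm}_{s,y}(Z,a)=\pm\big(\ind{S=s}-\ind{S'=s}\big)\ind{a=y}-\epsilon_s\ind{S'=s}
\]
is unbiased even if the group proportions are unknown. Equalized odds is treated in the same way, after multiplication by $\Prob(S=s,Y=y')\Prob(Y=y')$.

\subsection{Linear program and its dual}

For $\lambda\in\bbR_+^M$, define the score, the Lagrangian and the dual function by
\[
s_\lambda(x,a)=\ell(x,a)+\langle\lambda,c(x,a)\rangle,\qquad \cL(\pi,\lambda)=\cR(\pi)+\langle\lambda,\cC(\pi)\rangle,\qquad D(\lambda)=\E\min_as_\lambda(X,a).
\]
For all $\pi$ and all $\lambda\ge0$,
\begin{equation}\label{eq:weak}
D(\lambda)\le\cL(\pi,\lambda)\le\cR(\pi)+\|\lambda\|\cV(\pi).
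\end{equation}
The classifiers form a convex, weak* compact subset of $L^\infty$, on which $\cR$ and $\cC$ are affine and continuous. Hence \eqref{eq:lp} has a solution $\pi^\star$, and $\cR^\star=\sup_{\lambda\ge0}D(\lambda)$ by Sion's minimax theorem. We call $\lambda^\star\ge0$ a \emph{multiplier} if $D(\lambda^\star)=\cR^\star$. We say that $\pi^\circ$ has \emph{Slater margin} $\gamma>0$ if $\cC(\pi^\circ)\le-\gamma\one$. In that case $D(\lambda)\le\cR(\pi^\circ)-\gamma\|\lambda\|$, so a multiplier exists, and every multiplier satisfies
\begin{equation}\label{eq:mult}
\|\lambda^\star\|\le\cE(\pi^\circ)/\gamma.
\end{equation}
Without Slater's condition, saddle points still exist once the constraints are relaxed.

\begin{lemma}[Relaxed saddle point]\label{lem:saddle}
Suppose that $\cV(\pi)<\tau$ for some $\pi$. Then $D(\lambda)-\tau\|\lambda\|$ has a maximizer $\lambda_\tau$ on $\bbR^M_+$. Moreover, there is a classifier $\pi_\tau$, supported almost surely on the minimizers of $s_{\lambda_\tau}(X,\cdot)$, such that
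\[
\langle\lambda-\lambda_\tau,\cC(\pi_\tau)\rangle\le\tau(\|\lambda\|-\|\lambda_\tau\|)\qquad\text{for all }\lambda\ge0.
\]
\end{lemma}
\begin{proof}
The function is continuous and tends to $-\infty$ at infinity by \eqref{eq:weak}, so $\lambda_\tau$ exists. By compactness, some $\pi_\tau$ minimizes $\sup_{\lambda\ge0}\{\cL(\pi,\lambda)-\tau\|\lambda\|\}$. By Sion's theorem, $(\pi_\tau,\lambda_\tau)$ is a saddle point of $\cL(\pi,\lambda)-\tau\|\lambda\|$. The two claims are the two saddle point inequalities.
\end{proof}

\section{Proposed methodology}
\label{sec:method}

We write the dual variable as $\lambda=\rho u$, with a scale $\rho\ge0$ and $u\in\bbB$. Let $h_{\rho,u}(x)$ be a minimizer of
\[
a\mapsto\hat\ell(x,a)+\rho\langle u,\hat c(x,a)\rangle.
\]
Ties are broken first by the smallest value of $\langle u,\hat c(x,a)\rangle$ and then by a fixed order on $\cA$. The first convention matters only when $\rho=0$. Our classifiers are uniform mixtures of these rules.

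We first record the effect of using estimated scores. Let $\Gamma_\lambda(x)\ge0$ be the difference between the second smallest and the smallest entry of $(s_\lambda(x,a))_{a\in\cA}$. Let
\[
q_{\pi,\pi'}(x)=1-\sum_a\pi(a\mid x)\pi'(a\mid x)
\]
be the probability that independent draws from two classifiers disagree at $x$. It is affine in each classifier.

\begin{lemma}[Plug-in error]\label{lem:plug}
Let $\pi,\pi'$ be classifiers.
\begin{enumerate}
\item[(a)] If $h=h_{\rho,u}$ and $\lambda=\rho u$, then $\cL(h,\lambda)-\cL(\pi',\lambda)\le2\E[(e_L+\|\lambda\|e_C)\,q_{h,\pi'}]$.
\item[(b)] For every integrable $e\ge0$ and every $\lambda\ge0$,
\[
\E[e\,q_{\pi,\pi'}]\le\E(e-\Gamma_\lambda)_++\cL(\pi,\lambda)+\cL(\pi',\lambda)-2D(\lambda).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The prediction $h(x)$ minimizes a function that differs from $s_\lambda(x,\cdot)$ by at most $e_L(x)+\|\lambda\|e_C(x)$. Therefore $s_\lambda(x,h(x))-s_\lambda(x,a)\le2(e_L(x)+\|\lambda\|e_C(x))\ind{a\ne h(x)}$. It remains to integrate.

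(b) For all $a,a'$ we have $\Gamma_\lambda(x)\ind{a\ne a'}\le s_\lambda(x,a)+s_\lambda(x,a')-2\min s_\lambda(x,\cdot)$. Hence $\E[\Gamma_\lambda q_{\pi,\pi'}]\le\cL(\pi,\lambda)+\cL(\pi',\lambda)-2D(\lambda)$. Finally, $eq\le(e-\Gamma_\lambda)_++\Gamma_\lambda q$ for $q\in[0,1]$.
\end{proof}

\paragraph{Truncated dual ascent.}
Given a sample size $n$, a number $\sigma>0$ and a confidence parameter $\iota\ge1$, set
\begin{equation}\label{eq:eps}
\eps=2\sigma\sqrt{\iota/n},\qquad b=n\eps/\iota,\qquad\eta=1/(30n\eps),
\end{equation}
so that $b\eps=4\sigma^2$. Let $G(u,z)\in\bbR^M$ be measurable and let $Z_1,\dots,Z_n$ be i.i.d. The procedure $\texttt{Ascent}(G,\iota)$ starts from $u_1=0$ and computes, for $t\in[n]$,
\[
g_t=G(u_t,Z_t)\,\ind{\|G(u_t,Z_t)\|\le b},\qquad u_{t+1}=\operatorname{proj}_{\bbB}(u_t+\eta g_t).
\]
It returns $u_1,\dots,u_n$ and $\bar g=\frac1n\sum_tg_t$. The next lemma assumes neither continuity nor monotonicity of $\bar G(u)=\E G(u,Z)$.

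\begin{lemma}[Dual ascent]\label{lem:ascent}
Suppose that $\E\|G(u,Z)\|^2\le4\sigma^2$ for all $u\in\bbB$, and let $v=\frac1n\sum_t\bar G(u_t)$. With probability at least $1-5e^{-\iota}$, the following hold.
\begin{enumerate}
\item[(i)] $\|\bar g-v\|\le4\eps$.
\item[(ii)] $\|v_+\|\le\frac1n\sum_t\langle u_t,\bar G(u_t)\rangle+24\eps$.
\item[(iii)] If some $u^\circ\in\bbB$ with $\|u^\circ\|\le1/8$ satisfies $\langle u-u^\circ,\bar G(u)\rangle\le0$ for all $u\in\bbB$ with $\|u\|\ge1/8$, then $\bar g\le30\eps\one$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_t=g_t-\bar G(u_t)$. Apply Lemma~\ref{lem:conc} to $G(u_t,Z_t)$ and to $\langle u_t,G(u_t,Z_t)\rangle$, both with envelope $m_t=\|G(u_t,Z_t)\|$. With probability at least $1-5e^{-\iota}$,
\begin{equation}\label{eq:event}
\max_{k\le n}\Big\|\sum_{t\le k}w_t\Big\|\le4n\eps,\qquad\max_{k\le n}\Big|\sum_{t\le k}\langle u_t,w_t\rangle\Big|\le4n\eps,\qquad\sum_{t\le n}\|g_t\|^2\le3n^2\eps^2.
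\end{equation}
This gives (i). Since the projection is non-expansive, every $u\in\bbB$ satisfies
\begin{equation}\label{eq:step}
\|u_{t+1}-u\|^2\le\|u_t-u\|^2+2\eta\langle u_t-u,g_t\rangle+\eta^2\|g_t\|^2.
\end{equation}
Summing gives $\sum_t\langle u-u_t,g_t\rangle\le\frac1{2\eta}+\frac32\eta n^2\eps^2\le16n\eps$. By \eqref{eq:event}, replacing $g_t$ by $\bar G(u_t)$ adds at most $8n\eps$. Maximizing over $u\in\bbB$ gives (ii).

For (iii), fix $t\in[n]$ and let $k\le t$ be the last index with $\|u_k\|<1/8$. It exists because $u_1=0$. As $\eta b\le1/30$, we have $\|u_{k+1}-u^\circ\|\le1/4+1/30$. The hypothesis applies to $u_{k+1},\dots,u_t$, so \eqref{eq:event} yields
\[
\sum_{i=k+1}^t\langle u_i-u^\circ,g_i\rangle\le\sum_{i=k+1}^t\langle u_i-u^\circ,w_i\rangle\le8n\eps+\tfrac18\cdot8n\eps=9n\eps.
\]
Summing \eqref{eq:step} over these indices with $u=u^\circ$, we obtain
\[
\|u_{t+1}-u^\circ\|^2\le\Big(\frac14+\frac1{30}\Big)^2+\frac{18}{30}+\frac3{900}<\Big(\frac78\Big)^2.
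\]
Thus $\|u_{t+1}\|<1$, and so $u_{t+1}=(u_t+\eta g_t)_+\ge u_t+\eta g_t$. This holds for every $t$, whence $\bar g\le u_{n+1}/(\eta n)\le30\eps\one$.
\end{proof}

\subsection{Discussion of Lemma~\ref{lem:plug}}

Part (b) says that an estimation error matters only where it exceeds the gap between the two best predictions. We therefore define, for a function $e\ge0$, the modulus
\[
\omega(e)=\inf_{\lambda\ge0}\Big\{2\big(\cR^\star-D(\lambda)\big)+\E(e-\Gamma_\lambda)_+\Big\}.
\]
We always have $\omega(e)\le\E e$. The modulus is of smaller order under the usual margin condition, imposed at a single multiplier.

\begin{assumption}[Margin]\label{ass:margin}
There are a multiplier $\lambda^\star$ and constants $\alpha\ge0$, $B>0$ such that $\Prob(\Gamma_{\lambda^\star}(X)\le t)\le Bt^\alpha$ for all $t>0$.
\end{assumption}

Under this assumption, for every $p\in[1,\infty)$,
\begin{equation}\label{eq:nu}
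\omega(e)\le\E(e-\Gamma_{\lambda^\star})_+\le(1+B)\|e\|_{L^p}^{\nu},\qquad\text{where}\quad\nu=\frac{p(1+\alpha)}{p+\alpha}.
\end{equation}
Indeed, $(e-\Gamma_{\lambda^\star})_+\le e\ind{e>t}+t\ind{\Gamma_{\lambda^\star}\le t}$. The right-hand side has mean at most $\|e\|_{L^p}^pt^{1-p}+Bt^{1+\alpha}$, and we take $t=\|e\|_{L^p}^{p/(p+\alpha)}$. The exponent $\nu$ is the one found by \citet{at} for unconstrained plug-in classifiers. It exceeds one when $\alpha>0$ and $p>1$.

\section{Proposed algorithms}
\label{sec:algo}

It remains to choose the map $G$ and the scale $\rho$.

\subsection{Unlabeled data: zero excess risk}

At scale $\rho$, the ascent loses about $\rho\eps$ in risk. Relaxing the constraints by a multiple of $\eps$ gains that multiple of $\eps$ times the norm of the relaxed dual solution. If $\rho$ is comparable to this norm, the gain covers the loss. Algorithm~\ref{alg:unl} estimates the norm on one half of the sample and runs the ascent on the other half.

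\begin{algorithm}[ht]
\caption{Post-processing with unlabeled data}\label{alg:unl}
\begin{algorithmic}[1]
\STATE \textbf{Input:} i.i.d.\ $X_1,\dots,X_T$ with $T=2n$; $\hat\ell,\hat c$; $\sigma>0$; tolerance $\tau\ge0$; $\delta\in(0,1)$.
\STATE Set $\iota=\log(9/\delta)$, take $\eps,b$ from \eqref{eq:eps}, and set $\tau_1=\tau+192\eps$, $\tau_2=\tau+204\eps$, $\tau_3=\tau+216\eps$.
\STATE If $\tau_3>\sigma$, return $\hat\pi=h_{0,0}$.
\STATE Set $\rho=4\|\hat\lambda\|$, where $\hat\lambda$ is the least-norm maximizer on $\bbR_+^M$ (zero if there is none) of
\[
\Phi(\lambda)=\frac1n\sum_{i=1}^n\ind{\max_a\|\hat c(X_i,a)\|\le b}\min_a\big\{\hat\ell(X_i,a)+\langle\lambda,\hat c(X_i,a)\rangle\big\}-\tau_2\|\lambda\|.
\]
\STATE Run $\texttt{Ascent}(G,\iota)$ on $X_{n+1},\dots,X_{2n}$ with $G(u,x)=\hat c(x,h_{\rho,u}(x))-\tau_3u/\|u\|$.
\STATE Return $\hat\pi$, the uniform mixture of $h_{\rho,u_1},\dots,h_{\rho,u_n}$.
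\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unl}
Suppose that $\E\max_a\|\hat c(X,a)\|^2\le\sigma^2$ and that some classifier satisfies $\hat\cV(\pi)\le\tau$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:unl} satisfies
\[
\hat\cR(\hat\pi)\le\min\{\hat\cR(\pi):\hat\cV(\pi)\le\tau\}\qquad\text{and}\qquad\hat\cV(\hat\pi)\le\tau+\zeta_T,
\]
where $\zeta_T=750\,\sigma\sqrt{\log(9/\delta)/T}$.
\end{theorem}
\begin{proof}
Only the plug-in problem is involved, so we drop the hats from $\ell,c,\cR,\cC,\cV,D$. Note that $264\eps\le\zeta_T$. Every classifier has $\cV\le\sigma$, and $h_{0,0}$ minimizes $\cR$. This settles the case $\tau_3>\sigma$, so assume that $\tau_3\le\sigma$. For $j\in\{1,3\}$, let $(\pi_j,\lambda_j)$ be given by Lemma~\ref{lem:saddle} at level $\tau_j$, and put
\[
r_j=\|\lambda_j\|,\qquad W_j=D(\lambda_j)-\tau_jr_j=\max_{\lambda\ge0}\{D(\lambda)-\tau_j\|\lambda\|\}.
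\]

\textbf{Part I: the scale.} Let
\[
v_j=\frac1n\sum_{i=1}^n\ind{\max_a\|c(X_i,a)\|\le b}\sum_a\pi_j(a\mid X_i)c(X_i,a).
\]
By Lemma~\ref{lem:conc}, with probability at least $1-4e^{-\iota}$ we have $\|v_j-\cC(\pi_j)\|\le4\eps$ for both values of $j$. Each minimum in $\Phi$ is at most the corresponding average under $\pi_j(\cdot\mid X_i)$, and almost surely equality holds at $\lambda=\lambda_j$. Together with Lemma~\ref{lem:saddle}, this gives, for all $\lambda\ge0$,
\begin{align*}
\Phi(\lambda)-\Phi(\lambda_j)&\le\langle\lambda-\lambda_j,v_j\rangle-\tau_2(\|\lambda\|-r_j)\\
&\le(\tau_j-\tau_2)(\|\lambda\|-r_j)+4\eps(\|\lambda\|+r_j)
=\begin{cases}8\eps(2r_1-\|\lambda\|),&j=1,\\8\eps(2\|\lambda\|-r_3),&j=3.\end{cases}
\end{align*}
The case $j=1$ shows that $\Phi$ attains its maximum. At $\lambda=\hat\lambda$ the left-hand side is nonnegative, so $r_3/2\le\|\hat\lambda\|\le2r_1$. That is,
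\begin{equation}\label{eq:scale}
2r_3\le\rho\le8r_1.
\end{equation}

\textbf{Part II: the ascent.} Condition on the first half of the sample and write $h_t=h_{\rho,u_t}$. Since $\tau_3\le\sigma$, Lemma~\ref{lem:ascent} applies. Its vector $v$ is within distance $\tau_3$ of $\cC(\hat\pi)$. By (ii), with probability at least $1-5e^{-\iota}$,
\begin{equation}\label{eq:key}
(\cV(\hat\pi)-\tau_3)_+\le\frac1n\sum_t\big(\langle u_t,\cC(h_t)\rangle-\tau_3\|u_t\|\big)+24\eps.
\end{equation}

Suppose first that $\rho>0$. Multiply \eqref{eq:key} by $\rho$ and add $\cR(\hat\pi)=\frac1n\sum_t\cR(h_t)$. As $\cR(h_t)+\langle\rho u_t,\cC(h_t)\rangle=D(\rho u_t)$, we get
\begin{equation}\label{eq:penalty}
\cR(\hat\pi)+\rho(\cV(\hat\pi)-\tau_3)_+\le W_3+24\rho\eps.
\end{equation}
For any $\pi$ with $\cV(\pi)\le\tau$, \eqref{eq:weak} and \eqref{eq:scale} give
\[
W_3\le W_1\le\cR(\pi)+(\tau-\tau_1)r_1=\cR(\pi)-192\eps r_1\le\cR(\pi)-24\rho\eps.
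\]
Hence $\cR(\hat\pi)\le\cR(\pi)$. The same two inequalities give
\[
W_3\le\cR(\hat\pi)+r_3(\cV(\hat\pi)-\tau_3)\le\cR(\hat\pi)+\frac\rho2(\cV(\hat\pi)-\tau_3)_+.
\]
Substituting this in \eqref{eq:penalty} yields $\cV(\hat\pi)\le\tau_3+48\eps=\tau+264\eps$.

Suppose now that $\rho=0$. Every $h_t$ minimizes $\cR$, so the risk bound holds. By \eqref{eq:scale}, $\lambda_3=0$, so $\pi_3$ is supported on the minimizers of $\ell(X,\cdot)$. The tie-breaking convention and Lemma~\ref{lem:saddle} imply $\langle u_t,\cC(h_t)\rangle\le\langle u_t,\cC(\pi_3)\rangle\le\tau_3\|u_t\|$. Then \eqref{eq:key} gives $\cV(\hat\pi)\le\tau_3+24\eps$.

The total failure probability is at most $9e^{-\iota}=\delta$.
\end{proof}

\begin{corollary}\label{cor:unl}
Suppose that $\E\max_a\|\hat c(X,a)\|^2\le\sigma^2$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\tau=0$ and the plug-in problem is feasible with a multiplier $\tilde\lambda$, then
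\[
\cV(\hat\pi)\le\Delta_C+\zeta_T\qquad\text{and}\qquad\cE(\hat\pi)\le2\Delta_L+\|\tilde\lambda\|\Delta_C.
\]
\item[(b)] If $\tau\ge\Delta_C$, then, with no further assumption,
\[
\cV(\hat\pi)\le\Delta_C+\tau+\zeta_T\qquad\text{and}\qquad\cE(\hat\pi)\le2\Delta_L.
\]
If \eqref{eq:lp} has a multiplier $\lambda^\star$, then also $\cE(\hat\pi)\le\E(4e_L-\Gamma_{\lambda^\star})_++\|\lambda^\star\|\cV(\hat\pi)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\hat\cV(\pi^\star)\le\Delta_C$, so Theorem~\ref{thm:unl} applies in both cases and gives the bounds on $\cV$. In case (a), \eqref{eq:weak} gives $\hat\cR(\hat\pi)\le\hat D(\tilde\lambda)\le\hat\cR(\pi^\star)+\|\tilde\lambda\|\Delta_C$. In case (b), $\hat\cR(\hat\pi)\le\hat\cR(\pi^\star)$, so $\cE(\hat\pi)\le2\E[e_Lq_{\hat\pi,\pi^\star}]\le2\Delta_L$. Lemma~\ref{lem:plug}(b) with $e=4e_L$ then yields
\[
2\cE(\hat\pi)\le\E(4e_L-\Gamma_{\lambda^\star})_++\cE(\hat\pi)+\|\lambda^\star\|\cV(\hat\pi).\qedhere
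\]
\end{proof}

Part (a) holds under the hypotheses of \eqref{eq:known}, and its risk bound does not involve $T$. For a comparison in expectation, take $\delta=T^{-k}$ with any fixed $k\ge1$. The sampling terms become $O(\sigma\sqrt{\log T/T})$ in the violation and $T^{-k}\,\E[\max_a\hat\ell-\min_a\hat\ell]$ in the risk. Part (b) shows that the dual variable disappears altogether when a bound on $\Delta_C$ is known.

\subsection{Labeled data: exact feasibility and faster rates}

Under Assumption~\ref{ass:lab}, the ascent can follow the true costs of the plug-in rules. The map $u\mapsto-\cC(h_{\rho,u})$ need not be monotone, which Lemma~\ref{lem:ascent} allows. Algorithm~\ref{alg:lab} tightens the constraints slightly and doubles the scale until feasibility is certified. It needs no knowledge of the estimation errors, the Slater margin or the margin exponent.

\begin{algorithm}[ht]
\caption{Post-processing with labeled data}\label{alg:lab}
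\begin{algorithmic}[1]
\STATE \textbf{Input:} i.i.d.\ $Z_1,\dots,Z_n$; $\hat\ell,\hat c,\tilde c$; $\sigma>0$; initial scale $\rho_0>0$; $\delta\in(0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $\rho_k=2^k\rho_0$, $\iota_k=\log(5(k+1)(k+2)/\delta)$, $\eps_k=2\sigma\sqrt{\iota_k/n}$ and $\kappa_k=34\eps_k$.
\STATE If $\kappa_k\sqrt M>\sigma$, stop and report failure.
\STATE Run $\texttt{Ascent}(G,\iota_k)$ on $Z_1,\dots,Z_n$ with $G(u,z)=\tilde c(z,h_{\rho_k,u}(x))+\kappa_k\one$.
\STATE If $\bar g\le30\eps_k\one$, return $\hat\pi$, the uniform mixture of $h_{\rho_k,u_1},\dots,h_{\rho_k,u_n}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lab}
Let Assumption~\ref{ass:lab} hold. With probability at least $1-\delta$, the following are true.
\begin{enumerate}
\item[(a)] If Algorithm~\ref{alg:lab} returns a classifier $\hat\pi$, then $\cC(\hat\pi)\le0$.
\item[(b)] Suppose that $\pi^\circ$ has Slater margin $\gamma$ and that some $k\ge0$ satisfies
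\begin{equation}\label{eq:level}
\gamma>2\Delta_C+\kappa_k\qquad\text{and}\qquad\rho_k\ge8\,\frac{\cE(\pi^\circ)+2\Delta_L}{\gamma-2\Delta_C-\kappa_k}.
\end{equation}
Then the algorithm returns a classifier at level $k$ or earlier, and
\[
\cE(\hat\pi)\le61\rho_k\eps_k+\min\big\{2\Delta_L+2\rho_k\Delta_C,\ \omega(4e_L+4\rho_ke_C)\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
At every level $j$ with $\kappa_j\sqrt M\le\sigma$, we have $\E\|G(u,Z)\|^2\le4\sigma^2$ and $\bar G(u)=\cC(h_{\rho_j,u})+\kappa_j\one$. Since $\sum_j5e^{-\iota_j}=\delta$, the conclusions of Lemma~\ref{lem:ascent} hold at all these levels with probability at least $1-\delta$. We work on this event.

\textbf{Part I: feasibility.} If $\hat\pi$ is returned at level $j$, then (i) gives $\cC(\hat\pi)+\kappa_j\one\le\bar g+4\eps_j\one\le\kappa_j\one$.

\textbf{Part II: termination.} We have $\kappa_k\sqrt M\le\gamma\sqrt M\le\|\cC(\pi^\circ)\|\le\sigma$, so no failure is reported up to level $k$. It suffices to check the hypothesis of (iii) at level $k$. Let $\lambda^\star$ be a multiplier and let $u^\circ=\lambda^\star/\rho_k$. By \eqref{eq:mult} and \eqref{eq:level}, $\|u^\circ\|\le1/8$. Take $u\in\bbB$ with $\|u\|\ge1/8$, and put $\lambda=\rho_ku$ and $h=h_{\rho_k,u}$. Lemma~\ref{lem:plug}(a) and the inequalities $\cL(h,\lambda^\star)\ge\cR^\star$ and $\langle\lambda,\one\rangle\ge\|\lambda\|$ give
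\begin{align*}
\rho_k\langle u-u^\circ,\bar G(u)\rangle&\le\cL(h,\lambda)-\cL(h,\lambda^\star)+\kappa_k\langle\lambda,\one\rangle\\
&\le\cL(\pi^\circ,\lambda)+2\Delta_L+2\|\lambda\|\Delta_C-\cR^\star+\kappa_k\langle\lambda,\one\rangle\\
&\le\cE(\pi^\circ)+2\Delta_L-(\gamma-2\Delta_C-\kappa_k)\|\lambda\|.
\end{align*}
This is nonpositive by \eqref{eq:level}, because $\|\lambda\|\ge\rho_k/8$.

\textbf{Part III: risk.} Let $j\le k$ be the level at which $\hat\pi$ is returned. Write $h_t=h_{\rho_j,u_t}$ and $e=e_L+\rho_ke_C$. The classifier $\pi'=(1-\kappa_j/\gamma)\pi^\star+(\kappa_j/\gamma)\pi^\circ$ satisfies
\[
\cC(\pi')\le-\kappa_j\one\qquad\text{and}\qquad\cE(\pi')=\kappa_j\cE(\pi^\circ)/\gamma\le\tfrac{17}4\rho_k\eps_k.
\]
By (ii), $0\le\frac1n\sum_t\langle u_t,\cC(h_t)-\cC(\pi')\rangle+24\eps_j$. Multiply this by $\rho_j$, add $\cR(\hat\pi)-\cR(\pi')$ to both sides and apply Lemma~\ref{lem:plug}(a) to each $h_t$. We obtain
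\begin{equation}\label{eq:risk}
\cE(\hat\pi)\le\cE(\pi')+24\rho_k\eps_k+2\E[e\,q_{\hat\pi,\pi'}].
\end{equation}
Bounding $q_{\hat\pi,\pi'}$ by one gives the first term of the minimum. Since $\hat\pi$ and $\pi'$ are both feasible, Lemma~\ref{lem:plug}(b) gives, for every $\lambda\ge0$,
\[
4\E[e\,q_{\hat\pi,\pi'}]\le\E(4e-\Gamma_\lambda)_++\cE(\hat\pi)+\cE(\pi')+2(\cR^\star-D(\lambda)).
\]
Insert this in twice \eqref{eq:risk}, subtract $\cE(\hat\pi)$ and minimize over $\lambda$. The result is
\[
\cE(\hat\pi)\le3\cE(\pi')+48\rho_k\eps_k+\omega(4e)\le61\rho_k\eps_k+\omega(4e).\qedhere
\]
\end{proof}

For example, let $0\le\ell\le1$, $\Delta_L\le1$, $\Delta_C\le\gamma/4$ and $\rho_0=1/\sigma$. The first level with $\rho_k\ge96/\gamma$ satisfies \eqref{eq:level} as soon as $\kappa_k\le\gamma/4$, and then
\[
\rho_k\le\frac{192}\gamma,\qquad\rho_k\eps_k=O\bigg(\frac\sigma\gamma\sqrt{\frac{\log(1/\delta)+\log\log(16\sigma/\gamma)}n}\bigg).
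\]
If $\gamma$ is known, starting from $\rho_0=96/\gamma$ removes the iterated logarithm.

When the Slater margin is small or zero, as with equality constraints, a single run still improves the dependence on the estimation errors in both criteria.

\begin{proposition}\label{prop:noslater}
Let Assumption~\ref{ass:lab} hold, let $\lambda^\star$ be a multiplier and let $\rho>0$ satisfy $\rho\ge2\|\lambda^\star\|$. Run the ascent with $\iota=\log(5/\delta)$ and $G(u,z)=\tilde c(z,h_{\rho,u}(x))$, and let $\hat\pi$ be the uniform mixture of the rules $h_{\rho,u_t}$. With probability at least $1-\delta$,
\[
\max\{\cE(\hat\pi),\rho\cV(\hat\pi)\}\le48\rho\eps+\E(4e_L+4\rho e_C-\Gamma_{\lambda^\star})_+.
\]
\end{proposition}
\begin{proof}
Let $W$ be the right-hand side, let $e=e_L+\rho e_C$, and write $\cE,\cV$ for $\cE(\hat\pi),\cV(\hat\pi)$. Lemmas~\ref{lem:ascent}(ii) and~\ref{lem:plug}(a) give $\cE+\rho\cV\le24\rho\eps+2\E[e\,q_{\hat\pi,\pi^\star}]$. Lemma~\ref{lem:plug}(b) gives $4\E[e\,q_{\hat\pi,\pi^\star}]\le\E(4e-\Gamma_{\lambda^\star})_++\cE+\rho\cV/2$. Hence $\cE+\frac32\rho\cV\le W$. We conclude because $\cV\ge0$ and, by \eqref{eq:weak}, $\cE\ge-\rho\cV/2$.
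\end{proof}

\paragraph{Explicit nonparametric rates.}
Suppose that the estimators are trained on $n$ further labeled points. Suppose also that, for some $r_n\to0$, almost every $x$ and all $t>0$,
\begin{equation}\label{eq:pointwise}
\mathbf P\big(e_L(x)+e_C(x)>t\big)\le B'\exp(-t^2/r_n^2).
\end{equation}
\citet[Theorem~3.2]{at} prove such a bound, with $r_n\asymp n^{-\beta/(2\beta+d)}$, for local polynomial estimators of a $\beta$-H\"older conditional probability. Their result applies when the density of $X$ is bounded away from zero and infinity on its support $[-1,1]^d$. Thus \eqref{eq:pointwise} covers losses and costs that are Lipschitz functions of finitely many such probabilities.

\begin{corollary}\label{cor:np}
Fix $\delta$, $\rho_0$ and a problem that satisfies Slater's condition and Assumptions~\ref{ass:lab} and~\ref{ass:margin}. Assume \eqref{eq:pointwise}. For $n$ large enough, with probability at least $1-3\delta$, Algorithm~\ref{alg:lab} returns $\hat\pi$ with
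\[
\cV(\hat\pi)=0\qquad\text{and}\qquad\cE(\hat\pi)=O\big(n^{-1/2}+r_n^{1+\alpha}\big).
\]
\end{corollary}
\begin{proof}
We have $\mathbf E(\Delta_L+\Delta_C)=O(r_n)$. So there is a fixed $k$ for which \eqref{eq:level} holds with probability at least $1-\delta$ when $n$ is large. Let $e=4e_L+4\rho_ke_C$. Since $(e-\Gamma)_+=\int_0^\infty\ind{\Gamma\le t<e}\,dt$, Fubini's theorem gives
\[
\mathbf E\,\omega(e)\le\int_0^\infty Bt^\alpha\operatorname*{ess\,sup}_x\mathbf P(e(x)>t)\,dt=O(r_n^{1+\alpha}).
\]
Markov's inequality and Theorem~\ref{thm:lab} finish the proof.
\end{proof}

In this setting, \eqref{eq:known} gives the rate $r_n$ for both the violation and the excess risk, however large $T$ is. Corollary~\ref{cor:np} needs no additional data, since the labeled training sample can be split in two.

\subsection{Related works}

\paragraph{Comparison to \citet{cht}.}
The framework and the separation of estimation from post-processing are theirs. Our bounds come at a price. They output one softmax rule, whereas we output a mixture of $n$ deterministic rules, which may randomize more. Their algorithm is fully streaming, whereas Algorithm~\ref{alg:unl} solves one concave program and Algorithm~\ref{alg:lab} makes one pass per level. Our numerical constants are large and have not been optimized.

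\paragraph{Comparison to Lagrangian reductions.}
Mixtures of cost-sensitive best responses are used by \citet{agarwal} and \citet{narasimhan}. The latter already combine plug-in rules with confusion matrices evaluated on labeled data, and their bounds are linear in the error of the class probabilities. In the proxy-Lagrangian of \citet{cotter}, the dual player also sees the true constraints while the primal player sees surrogates. \citet{xian} and \citet{zhang} give finite-sample guarantees for multi-class post-processing under fairness constraints. To our knowledge, none of these works removes the sampling term from the risk or obtains the exponent $\nu$.

\paragraph{Comparison to \citet{hou}.}
For binary labels, they calibrate plug-in rules on labeled data and obtain exact fairness with high probability. With two groups, where the multiplier is a scalar, their excess risk is minimax optimal up to logarithmic factors. With more groups their method solves a nonconvex program. Earlier, \citet{tong} obtained fast rates for one Neyman--Pearson constraint under margin and detection conditions. Theorem~\ref{thm:lab} covers any finite prediction set and any number of constraints, using only projected ascent steps. It requires no continuity of the estimated scores and no lower bound on the mass near the decision boundary.

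\paragraph{Comparison to stochastic optimization.}
Lemma~\ref{lem:ascent}(ii) is the regret bound of \citet{zinkevich} combined with truncation. Part (iii) is a drift argument in the spirit of \citet{ynw}, and tightening the constraints to obtain feasibility appears in \citet{mahdavi}. Without Slater's condition, \citet{yll} obtain average regret $O(T^{-1/2})$ and average violation $O(T^{-1/2}\log T)$, in the harder online model with adversarial Lipschitz losses. In the i.i.d.\ classification model, Theorem~\ref{thm:unl} has zero and $O(T^{-1/2})$ in their place. The idea of estimating the norm of a solution by norm-penalized empirical optimization is due to \citet{lawrence}. We apply it to the dual, in the two-sided form \eqref{eq:scale}, to cancel the excess risk.

\section{Optimality of the approach: minimax rates}
\label{sec:lower}

We use the structure-agnostic viewpoint of \citet{bkw}, in which only the accuracy of the base estimators is known. Fix $\sigma,\gamma>0$, $\alpha\ge0$, $p\in[1,\infty)$ and $d_L,d_C\ge0$. Consider all problems and estimators, with any $\cX$, $\cA$ and $M$, such that:
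\begin{itemize}
\item $0\le\ell\le1$, Assumption~\ref{ass:lab} holds and $\E\max_a\|\hat c(X,a)\|^2\le\sigma^2$;
\item some classifier has Slater margin $\gamma$, and Assumption~\ref{ass:margin} holds with $B=4^\alpha$;
\item $\|e_L\|_{L^p}\le d_L$ and $\|e_C\|_{L^p}\le d_C$.
\end{itemize}
A procedure knows these parameters and the functions $\hat\ell,\hat c,\tilde c$. We measure its error by
\[
\Err(\hat\pi)=\max\{\cE(\hat\pi),\cV(\hat\pi)/\gamma\}.
\]
Let $\mathfrak M_{\rm lab}$ be the infimum of all $r$ such that some procedure observing $Z_1,\dots,Z_n$ has $\mathbf P(\Err(\hat\pi)>r)\le\delta$ on the whole class. Define $\mathfrak M_{\rm unl}$ in the same way for procedures observing only $X_1,\dots,X_n$.

\begin{theorem}\label{thm:minimax}
Let $\gamma\le\sigma/4$, $d_L\le1$, $d_C\le\gamma/4$ and $\delta\le1/16$. Let $n$ be even with $\sigma\sqrt{\log(1/\delta)/n}\le\gamma/400$. Then, with $\nu$ as in \eqref{eq:nu} and up to factors depending only on $\alpha$,
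\[
\mathfrak M_{\rm lab}\asymp\frac\sigma\gamma\sqrt{\frac{\log(1/\delta)}n}+d_L^{\,\nu}+\Big(\frac{d_C}\gamma\Big)^{\nu},\qquad
\mathfrak M_{\rm unl}\asymp\frac\sigma\gamma\sqrt{\frac{\log(1/\delta)}n}+d_L^{\,\nu}+\frac{d_C}\gamma.
\]
The first rate is attained by Algorithm~\ref{alg:lab}, with zero violation, and the second by Algorithm~\ref{alg:unl}.
\end{theorem}

The case $d_L=d_C=0$ shows that the order of $\zeta_T$ in Theorem~\ref{thm:unl} is optimal. The second rate shows that the linear dependence on the constraint error in \eqref{eq:known} cannot be avoided without labels.

The last result concerns two finer features of Theorem~\ref{thm:lab}. The factor two in $\gamma>2\Delta_C+\kappa_k$ is sharp, and the modulus $\omega$ is forced by perturbations of the loss of any problem that has a multiplier.

\begin{proposition}\label{prop:sharp}
Fix $n$ and a procedure, which may observe the exact losses and costs at the sample points.
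\begin{enumerate}
\item[(a)] If $0<\gamma<2\Delta$, there are problems with Slater margin $\gamma$ and $e_C\equiv\Delta$ on which the probability of returning a feasible classifier is arbitrarily small.
\item[(b)] Take any problem $(\ell,c)$ with multiplier $\lambda^\star$ and modulus $\omega$, any integrable $e\ge0$ and any $N\ge1$. After an independent discrete feature is appended to $X$, there is a loss $\ell'$ with $|\ell'-\ell|=e$ for which the following holds. On the problem $(\ell',c)$ with estimators $(\ell,c)$, whose excess risk we denote by $\cE'$,
\[
\mathbf E\big[\cE'(\hat\pi)+\|\lambda^\star\|\cV(\hat\pi)\big]\ge\tfrac14\omega(2e)-\tfrac nN\E e.
\]
\end{enumerate}
\end{proposition}

\section{Conclusion}

Post-processing under expectation constraints need not add anything to the risk: with high probability, the whole sampling error can be placed in the violation, at the optimal rate. With labels and a sufficient Slater margin, the violation can instead be made zero, and the base estimators then affect the risk with the same exponent as in unconstrained classification. We do not know whether the iterated logarithm paid by Algorithm~\ref{alg:lab} for an unknown Slater margin is necessary.

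\appendix

\section{Proofs for results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Part I: upper bounds.} Run Algorithm~\ref{alg:lab} with $\rho_0=96/\gamma$. We have $\kappa_0=68\sigma\sqrt{\log(10/\delta)/n}\le\gamma/4$ and $\cE(\pi^\circ)+2\Delta_L\le3$, so \eqref{eq:level} holds with $k=0$. Theorem~\ref{thm:lab} and \eqref{eq:nu} give the first rate. The constants depend only on $\alpha$ because $1\le\nu\le1+\alpha$. For the second rate, use Corollary~\ref{cor:unl}(b) with $T=n$ and $\tau=d_C$, together with \eqref{eq:nu} and the bound $\|\lambda^\star\|\le1/\gamma$.

For the lower bounds we take $M=1$, $\cA=\{0,1\}$ and $Z=(X,\ell(X,\cdot),c(X,\cdot))$, and $\tilde c$ reads the cost from $Z$. It suffices to obtain each nonzero term of the rates separately.

\textbf{Part II: two-point bounds.} Let $\cX=\{x_1,x_2,x_+,x_-\}$ with masses $\mu$, $\frac12-\mu$, $\frac{1+\theta}4$, $\frac{1-\theta}4$, where $0<\mu\le\frac14$ and $0\le\theta\le\frac12$. Let $\ell(x_1,a)=a/2$ and let $\ell(x,a)=a$ elsewhere. Let $c(x,a)=f(x)-2\gamma a$ with $|f|\le\sigma/2$, so that $|c|\le\sigma$. We use two instances with the same $\mu$.
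\begin{itemize}
\item Instance 0 has $\theta=0$ and $\E f=0$. Then $\cR^\star=0$, $\lambda^\star=0$ is a multiplier and $\Gamma_{\lambda^\star}\ge1/2$.
\item Instance 1 has $\E f=2\gamma\mu$. Then $\ind{x=x_1}$ is optimal, $\cR^\star=\mu/2$, $\lambda^\star=3/(8\gamma)$ is a multiplier and $\Gamma_{\lambda^\star}\equiv1/4$.
\end{itemize}
In both instances Assumption~\ref{ass:margin} holds with $B=4^\alpha$, and the constant prediction $1$ has Slater margin $\gamma$.

No classifier has $\Err<\mu/8$ on both instances. Indeed, if this holds on instance 0, the classifier predicts $1$ with probability less than $\mu/4$ there. It then does so with probability less than $\mu/2$ on instance 1, where its violation therefore exceeds $\gamma\mu$.

For the sampling term, let $f(x_\pm)=\pm\sigma/2$ and $f=0$ elsewhere in both instances, and let the estimators be exact. In instance 1 take $\theta=\sqrt{2\log(1/(8\delta))/n}$, which corresponds to $\mu=\sigma\theta/(8\gamma)$. The condition on $n$ ensures that $\theta\le1/2$ and $\mu\le1/4$. The Kullback--Leibler divergence of one observation under instance 1 from instance 0 is at most the $\chi^2$ divergence, which equals $\theta^2/2$. By the Bretagnolle--Huber inequality \citep[Chapter~2]{tsybakov}, the two error probabilities of any test sum to at least $\frac12e^{-n\theta^2/2}=4\delta$. So on one of the instances $\Err(\hat\pi)\ge\sigma\theta/(64\gamma)$ with probability at least $2\delta$. Finally, $\log(1/(8\delta))\ge\frac14\log(1/\delta)$.

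For the term $d_C/\gamma$ without labels, take $\theta=0$ in both instances and $\mu=d_C/(2\gamma)$. Let $f\equiv0$ in instance 0 and $f\equiv d_C$ in instance 1. In both cases, use the loss and cost of instance 0 as estimators. The unlabeled data have the same law under the two instances. Hence $\Err(\hat\pi)\ge d_C/(16\gamma)$ with probability at least $1/2$ on one of them.

\textbf{Part III: the terms with exponent $\nu$.} Let $d=d_L$ or $d=d_C/\gamma$, and set
\[
w=\tfrac14d^{\,p/(p+\alpha)}\le\tfrac14,\qquad\mu=w^\alpha/2,\qquad N=2n.
\]
Spread mass $\mu$ uniformly on $H=[N]\times\{\pm1\}$ and put the remaining mass on a point $x_0$. For $\varsigma\in\{\pm1\}^N$, let $\xi(i,s)=\varsigma_is$ on $H$. Set $\ell(x_0,a)=a$ and $c(x_0,a)=f-2\gamma a$. On $H$, set
\[
\begin{array}{llll}
\ell=(\frac12-w\xi)a,&c=f-2\gamma a,&f=\gamma\mu,&\text{in the case }d=d_L,\\[3pt]
\ell=\frac12a,&c=f-2\gamma(1+2w\xi)a,&f=\gamma\mu(1+2w),&\text{in the case }d=d_C/\gamma.
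\end{array}
\]
The estimators are obtained by replacing $\xi$ by $0$, so they do not depend on $\varsigma$. Since $w\mu^{1/p}\le d/4$, they have the required accuracy. Also $|c|,|\hat c|\le3\gamma\le\sigma$, and the constant prediction $1$ has expected cost $f-2\gamma\le-\gamma$.

At $\lambda^\star=1/(4\gamma)$, the difference $s_{\lambda^\star}(x,1)-s_{\lambda^\star}(x,0)$ equals $1/2$ at $x_0$ and $-w\xi$ on $H$. The rule $a^\star=\ind{x\in H,\ \xi(x)=1}$ minimizes the Lagrangian and has zero expected cost. So it is optimal and $\lambda^\star$ is a multiplier. Assumption~\ref{ass:margin} holds because $\mu\le w^\alpha$.

Let $\phi$ be the probability that $\hat\pi$ disagrees with $a^\star$ given $X\in H$. Then
\[
\tfrac54\Err(\hat\pi)\ge\cL(\hat\pi,\lambda^\star)-D(\lambda^\star)\ge w\mu\phi.
\]
Draw $\varsigma$ uniformly. At least half of the indices $i\in[N]$ do not appear in the sample, and their signs remain uniform given the data. Thus $\phi\in[0,1]$ has mean at least $1/4$, so $\phi\ge1/8$ with probability at least $1/7>\delta$. The same bound then holds for some fixed $\varsigma$. On this event $\Err(\hat\pi)\ge w\mu/10=4^{-1-\alpha}d^{\,\nu}/20$.
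\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Let $X$ be uniform on $[N]$, and let $\cA=[K]$, $M=1$ and $\ell=\hat\ell=0$. Draw $a_1,\dots,a_N$ independently and uniformly from $[K]$. Let $c(x,a)=2\Delta\ind{a\ne a_x}-\gamma$ and $\hat c\equiv\Delta-\gamma$. Then $e_C\equiv\Delta$, and the rule $x\mapsto a_x$ has Slater margin $\gamma$. The probability that $\hat\pi$ predicts $a_X$ has mean at most $n/N+1/K$. Feasibility requires this probability to be at least $1-\gamma/(2\Delta)>0$. Apply Markov's inequality and let $N,K\to\infty$.

(b) Append to $X$ an independent pair $(I,S)$, uniform on $[N]\times\{\pm1\}^{\cA}$. For $\varsigma\in\{\pm1\}^N$, let
\[
\ell'(x,i,s,a)=\ell(x,a)+e(x)\varsigma_is_a,
\]
and mark the functionals of $(\ell',c)$ with a prime. For independent uniform signs $\xi_1,\xi_2$ and numbers $e,\Gamma\ge0$, the mean of $\min\{e\xi_1,\Gamma+e\xi_2\}$ is $-\frac14(2e-\Gamma)_+$. Restricting the minimum in $D'$ to the two best predictions for $s_\lambda$, we get, for all $\lambda\ge0$,
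\[
D'(\lambda)\le D(\lambda)-\tfrac14\E(2e-\Gamma_\lambda)_+\le\cR^\star-\tfrac14\omega(2e).
\]
So the value of $(\ell',c)$ is at most $\cR^\star-\frac14\omega(2e)$ for every $\varsigma$.

Now draw $\varsigma$ uniformly. The signs of the unobserved indices remain uniform given the data, so $\cR'(\hat\pi)-\cR(\hat\pi)$ has mean at least $-\frac nN\E e$. Appending $(I,S)$ does not change $D$, so \eqref{eq:weak} gives $\cR(\hat\pi)+\|\lambda^\star\|\cV(\hat\pi)\ge\cR^\star$. The claim therefore holds on average over $\varsigma$, and hence for some $\varsigma$.
\end{proof}

\section{Auxiliary results}

We use the following Bernstein form of an inequality of \citet[Theorem~3.4]{pinelis}. Let $d_1,\dots,d_n$ be martingale differences in a Euclidean space, with $\|d_t\|\le a$ and $\sum_t\mathbf E[\|d_t\|^2\mid\cF_{t-1}]\le v$ almost surely. Then, for all $r>0$,
\[
\mathbf P\Big(\max_{k\le n}\Big\|\sum_{t\le k}d_t\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2v+2ar/3}\Big).
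\]
In particular, the maximum is at most $\sqrt{2v\iota}+2a\iota/3$ with probability at least $1-2e^{-\iota}$.

\begin{lemma}[Truncated sums]\label{lem:conc}
Let $\eps,b$ be as in \eqref{eq:eps}. Let $(\xi_t,m_t)_{t\le n}$ be adapted to a filtration $(\cF_t)$, with $\|\xi_t\|\le m_t$ and $\mathbf E[m_t^2\mid\cF_{t-1}]\le4\sigma^2$. With probability at least $1-2e^{-\iota}$,
\[
\max_{k\le n}\Big\|\sum_{t\le k}\big(\xi_t\ind{m_t\le b}-\mathbf E[\xi_t\mid\cF_{t-1}]\big)\Big\|\le4n\eps.
\]
With probability at least $1-e^{-\iota}$, $\sum_tm_t^2\ind{m_t\le b}\le3n^2\eps^2$.
\end{lemma}
\begin{proof}
Truncation changes each conditional mean by at most $4\sigma^2/b=\eps$. Apply the inequality above to the centered truncated variables, with $a=2b$ and $v=nb\eps$. Since $b\iota=n\eps$, their partial sums have norm at most $(\sqrt2+4/3)n\eps\le3n\eps$. This proves the first claim.

For the second claim, let $y_t=m_t^2\ind{m_t\le b}/b^2\in[0,1]$. Then $\mathbf E[e^{y_t}\mid\cF_{t-1}]\le1+2\eps/b\le e^{2\iota/n}$. By Markov's inequality, $\sum_ty_t\le3\iota$ with probability at least $1-e^{-\iota}$. Finally, $3\iota b^2=3n^2\eps^2/\iota\le3n^2\eps^2$.
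\end{proof}

\end{document}
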